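\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title{Sharp spectral chaos bounds for quantum-dynamical scrambling\\ with independent increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dyson's Brownian motion has been proposed as a maximally efficient scrambler, and the form factors of the Poisson kernel as lower bounds for other dynamics. For stochastically continuous unitary evolutions with independent increments, we prove that the decay in every representation of $U(N)$ is at most that of a Brownian motion with the same first-order decay. This holds for all $N\ge2$ and all times, and gives optimal bounds on the relaxation of the spectral form factors $K_n$ from Haar-typical initial conditions. For evolutions that share the analyticity property of the Poisson kernel, we prove the proposed lower bounds in an explicit initial time window when $N\geq4$. At fixed order and time we raise them by an optimal term of order $N$. An exact solution of the Cauchy process shows that they fail at late times whenever $n>N/2$.
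\end{abstract}

\section{Introduction}

How quickly a complex quantum system can approach random-matrix behavior is a question shared by black-hole physics, many-body dynamics and quantum information \cite{SS,MSS}. A chaos bound answers it by limiting the speed of a whole class of dynamics, and it is most informative when one also knows which dynamics attain it.

Kalsi, Romito and Schomerus \cite{KRS} posed this question for the spectral form factors (SFFs) $K_n(t)=\overline{|\tr U^n(t)|^2}$ of a stochastic evolution on $U(N)$. They computed these exactly in a one-parameter scaling ensemble, the Poisson kernel. They proposed the result as a lower bound for unitarily invariant processes, together with bounds on decay rates, and singled out Dyson's Brownian motion (DBM) as the extremal process. Beyond first order, the rate bounds are stated without a derivation, and the comparison with the scaling forms rests on simulations of two processes at $N=16$.

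The Brownian side of this picture is well understood. Its SFF is known exactly \cite{FKLZ}, as are hierarchies of related correlators \cite{KRS2} and frame potentials \cite{GSS,Tang,TB}. General processes with independent increments can also jump \cite{Hunt}, and C\'ebron \cite{Cebron} determined the large-$N$ density of states for invariant models of this kind. These works compute the behavior of given models, whereas a chaos bound has to compare them all.

In this work, we carry out this comparison at finite $N$. Our main result, Theorem~\ref{th:main}, says that no stochastically continuous process with independent increments decays faster, in any representation, than the Brownian motion with the same first-order decay. Unitary invariance and stationarity are not needed. For stationary processes and almost every initial condition, it follows that $K_n$ relaxes at a rate of at most
\[
\frac{n(N+1-n)}{N}\,\gamma_1\qquad(n\le N/2),
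\]
where $\gamma_1$ is the initial decay rate of $K_1$. This improves the value $n\gamma_1$ stated in Ref.~\cite{KRS}, and DBM attains it. We find the optimal constant for $n>N/2$ as well.

We then turn to the scaling forms themselves. For processes that share the analyticity property of the Poisson kernel with parameter $a$, we prove
\[
K_n\ge N^2a^{2n}+2nNa^{2n}\ln(1/a).
\]
The scaling form exceeds $N^2a^{2n}$ by at most $n$, so at fixed $n$ and $0<a<1$ the new bound is larger by a term of order $N$. The Cauchy process of Ref.~\cite{KRS} attains this term, but falls below the scaling form at late times if $n>N/2$. All our statements concern spectra that have not been unfolded.

Section~\ref{sec:back} fixes the setting, and Section~\ref{sec:main} derives the main bound. Section~\ref{sec:app} applies it to form factors, and Section~\ref{sec:scal} treats the scaling forms. Section~\ref{sec:concl} lists what remains open. The longer calculations are in the appendices.

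\section{Background and objective}\label{sec:back}

\subsection{Scaling forms and decay rates}

Throughout, $N\ge2$ and $n\ge1$, and an overline denotes the ensemble average. The scaling ensemble is $U=(a\one+V)(\one+aV)^{-1}$, where $V$ is Haar distributed, that is, taken from the circular unitary ensemble (CUE). The central formula of Ref.~\cite{KRS} is
\begin{equation}\label{eq:sc}
K_n^{\rm sc}(a)=N+N(N-1)a^{2n}-\sum_{p=1}^N(N-p)c_p^2,\qquad
\Big(\frac{a+v}{1+av}\Big)^n=\sum_{p\ge0}c_pv^p .
\end{equation}
For $0\le a<1$ the generating function has modulus one and winding number $n$ on the unit circle. Hence $\sum_pc_p^2=1$ and $\sum_ppc_p^2=n$. With $c_0=a^n$ this gives
\begin{equation}\label{eq:sc2}
K_n^{\rm sc}(a)=N^2a^{2n}+n-\sum_{p>N}(p-N)c_p^2 .
\end{equation}
At $a=0$ one obtains the CUE value $\min(n,N)$.

By a \emph{process} we mean a random evolution $U(t)\in U(N)$ with $U(0)=\one$ that is continuous in probability, and whose increments $U(t)U^\dagger(s)$ over disjoint intervals are independent. It is \emph{stationary} if the law of an increment depends only on $t-s$. It is \emph{invariant} if these laws are unchanged by unitary conjugation. For a stationary process, with $u$ the increment over a step $dt$, the first-order rates are
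\begin{equation}\label{eq:rates}
\gamma_0=\lim_{dt\to0}\frac{N-\re\overline{\tr u}}{N\,dt},\qquad
\gamma_1=\lim_{dt\to0}\frac{N^2-\overline{|\tr u|^2}}{(N^2-1)\,dt}.
\end{equation}
For invariant processes, Ref.~\cite{KRS} states that $\gamma_1\le2\gamma_0$ up to $O(N^{-2})$, and that $K_n$ decays at a rate of at most $n\gamma_1$. The second statement has to be read as one about late times, because the initial slope of $K_n$ in DBM is $n^2$ times that of $K_1$.

\subsection{Decay in a representation}

We use standard representation theory \cite{FH}. The irreducible representations $\rho_\lambda$ of $U(N)$ are labeled by integers $\lambda_1\ge\dots\ge\lambda_N$. We write $d_\lambda$ for the dimension and $\chi_\lambda$ for the character. The charge and the Casimir invariant are
\[
q=\sum_i\lambda_i,\qquad C_\lambda=\sum_i\lambda_i(\lambda_i+N+1-2i).
\]
We call $\lambda$ \emph{neutral} if $q=0$. These are the representations that are insensitive to the global phase of $U$. The adjoint representation is neutral, with character $|\tr U|^2-1$ and $C_\lambda=2N$.

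We measure the decay in $\rho_\lambda$ by the geometric mean of the singular values of the averaged evolution,
\begin{equation}
R_\lambda(t)=\overline{\rho_\lambda(U(t))},\qquad \Phi_\lambda(t)=|\det R_\lambda(t)|^{1/d_\lambda}.
\end{equation}
Let $\alpha(t)$ and $\kappa(t)$ denote $\Phi_\lambda(t)$ in the defining and the adjoint representation, respectively.

For any partition of $[0,t]$, the matrix $R_\lambda(t)$ is the product of the corresponding averages of the increments. These factors tend to the identity uniformly as the mesh tends to zero, since continuity in probability is uniform on compact intervals. In particular, $0<\Phi_\lambda\le1$. Two special cases connect these quantities to those of Ref.~\cite{KRS}.
\begin{itemize}
\item For an invariant process, Schur's lemma gives $R_\lambda=\varphi_\lambda\one$ with $\varphi_\lambda=\overline{\chi_\lambda(U)}/d_\lambda$. Then $\alpha=|\overline{\tr U}|/N$ is the modulus of the scaling parameter, and $\kappa=(K_1-1)/(N^2-1)$.
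\item For a stationary process, $R_\lambda=e^{-tH_\lambda}$ is a continuous matrix semigroup, so that $\Phi_\lambda=\exp(-t\re\tr H_\lambda/d_\lambda)$. Then $\alpha=e^{-\gamma_0t}$ and $\kappa=e^{-\gamma_1t}$.
\end{itemize}
DBM, normalized to $\gamma_0=1/2$ and $\gamma_1=1$, has $\varphi_\lambda=e^{-tC_\lambda/2N}$.

Our objective is the best lower bound on every $\Phi_\lambda$ in terms of $\alpha$ and $\kappa$.

\section{Chaos bound in every representation}\label{sec:main}

\subsection{An inequality for a single step}

The bound originates in a deterministic inequality. For every $u\in U(N)$ and every $\lambda$,
\begin{equation}\label{eq:char}
1-\frac{\re\chi_\lambda(u)}{d_\lambda}\le q^2\,\frac{N-\re\tr u}{N}+b_\lambda\,\frac{N^2-|\tr u|^2}{N^2-1},
\qquad b_\lambda=\frac{C_\lambda-Nq^2}{2N}.
\end{equation}
The coefficient $b_\lambda$ may be negative. The closest result known to us is Lemma~2.1 of Etingof and Rains \cite{ER}. For neutral $\lambda$ and $u=e^{iH}$ with traceless $H$, it bounds the left side by $C_\lambda\tr H^2/[2(N^2-1)]$. Equation~\eqref{eq:char} replaces $\tr H^2$ by the smaller quantity $(N^2-|\tr u|^2)/N$. This is the quantity that $K_1$ measures, also for large jumps.

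To prove \eqref{eq:char}, let $z_i=e^{i\theta_i}$ be the eigenvalues of $u$, and let $\langle\cdot\rangle$ be the average over their permutations. For $w\in\mathbb Z^N$ define
\begin{equation}
B(w)=\tfrac12\Big\langle\Big|\sum_iw_i(z_i-1)\Big|^2\Big\rangle,\qquad
g(w)=B(w)-\langle1-\cos(w\cdot\theta)\rangle .
\end{equation}
Both functions are even and symmetric in the entries of $w$. We show that $g\ge0$ in two steps.

\emph{Step 1: entries of one sign.} We claim that any points $\zeta_1,\dots,\zeta_p$ of the closed unit disc obey
\begin{equation}\label{eq:gws}
\Big|1-\prod_l\zeta_l\Big|\le\Big|\sum_l(1-\zeta_l)\Big| .
\end{equation}
We use the Grace--Walsh--Szeg\H{o} theorem \cite{RS}. It states that if a polynomial $P$ is symmetric and affine in each variable, and the $\zeta_l$ lie in an open disc, then $P(\zeta_1,\dots,\zeta_p)=P(\zeta,\dots,\zeta)$ for some $\zeta$ in that disc.

For points of the open unit disc, $\sum_l(1-\zeta_l)\neq0$. We can therefore choose a constant $\omega$ such that $P=1-\prod_l\zeta_l-\omega\sum_l(1-\zeta_l)$ vanishes at these points. The theorem gives $1-\zeta^p=\omega p(1-\zeta)$ with $|\zeta|<1$. Thus $\omega=(1+\zeta+\dots+\zeta^{p-1})/p$ and $|\omega|\le1$. By continuity, \eqref{eq:gws} holds on the closed disc.

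If all $w_i\ge0$, we list each $z_i$ exactly $w_i$ times, square \eqref{eq:gws} and average. This gives $g(w)\ge0$. Since $g$ is even, the same holds if all $w_i\le0$.

\emph{Step 2: transfers between entries.} Let $r=e_i-e_j$ be a difference of two unit vectors. Then $B(r)=\langle1-\cos(r\cdot\theta)\rangle$, so $g(r)=0$. The parallelogram law for the quadratic form $B$ and the addition formula for the cosine give
\begin{equation}\label{eq:conv}
g(v+r)+g(v-r)-2g(v)=2\big\langle[1-\cos(v\cdot\theta)][1-\cos(r\cdot\theta)]\big\rangle\ge0 .
\end{equation}
Suppose that $\ell=w_i-w_j\ge2$. The sequence $g(w-sr)$, $s=0,\dots,\ell$, is convex. Its end values agree, because $w-\ell r$ is $w$ with two entries exchanged. Therefore
\begin{equation}\label{eq:transfer}
g(w)\ge g(w-e_i+e_j)\qquad\text{if }w_i-w_j\ge2 .
\end{equation}
These are the transfers familiar from majorization theory \cite{HLP}. Each one lowers $|w|^2$, so after finitely many all entries differ by at most one. They are then all nonnegative or all nonpositive, and Step~1 gives $g(w)\ge0$.

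It remains to sum over the weights. Write $q=\sum_iw_i$ and
\[
X=\tfrac12\langle|z_1-1|^2\rangle=\frac{N-\re\tr u}{N},\qquad
Y=\tfrac12\langle|z_1-z_2|^2\rangle=\frac{N^2-|\tr u|^2}{N(N-1)} .
\]
Since $\re\langle(z_1-1)(z_2-1)^*\rangle=2X-Y$, we have $B(w)=q^2X+\frac12(|w|^2-q^2)Y$.

The normalized character is the mean of $\langle e^{iw\cdot\theta}\rangle$ over the $d_\lambda$ weights $w$ of $\rho_\lambda$, all of which have charge $q$. In the trace of the $SU(N)$ Casimir operator, whose value is $C_\lambda-q^2/N$, the $N^2-1$ orthonormal generators contribute equally. The $N-1$ diagonal generators together contribute the mean of $|w|^2-q^2/N$, which is thus $(C_\lambda-q^2/N)/(N+1)$. Hence the mean of $|w|^2-q^2$ is $(C_\lambda-Nq^2)/(N+1)$, and the mean of $B(w)$ is the right side of \eqref{eq:char}. Averaging $g(w)\ge0$ over the weights proves the inequality.

\subsection{Derivation of the finite-time bound}

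Partition $[0,t]$, with increments $u_1,\dots,u_L$, and let $R_{\lambda,l}=\overline{\rho_\lambda(u_l)}$. We apply \eqref{eq:char} to $u_l^\dagger u_l'$, where $u_l'$ is an independent copy of $u_l$, and average. With $\epsilon_{\lambda,l}=1-\tr(R_{\lambda,l}^\dagger R_{\lambda,l})/d_\lambda$, the result is
\begin{equation}\label{eq:eps}
\epsilon_{\lambda,l}\le q^2\epsilon_{{\rm def},l}+b_\lambda\,\epsilon_{{\rm adj},l},
\end{equation}
where the labels refer to the defining and adjoint representations. The eigenvalues of $R_{\lambda,l}^\dagger R_{\lambda,l}$ are at most one and tend to one uniformly with the mesh. Consequently,
\[
-2\ln\Phi_\lambda(t)=-\frac1{d_\lambda}\sum_l\tr\ln(R_{\lambda,l}^\dagger R_{\lambda,l})=[1+o(1)]\sum_l\epsilon_{\lambda,l}.
\]
So each of the three terms in \eqref{eq:eps}, summed over $l$, converges. In the limit we obtain $\Phi_\lambda\ge\alpha^{q^2}\kappa^{b_\lambda}$.

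For the determinant representation, $q=N$ and $b_\lambda=(1-N^2)/2$. Since $\Phi_\lambda\le1$, the number $\sigma=\alpha\,\kappa^{-(N^2-1)/2N^2}$ is at most one. Conversely, suppose that $\alpha,\kappa\in(0,1]$ satisfy $\sigma\le1$. Run the traceless version of DBM for a time $-\ln\kappa$, and multiply it by an independent Brownian phase $e^{i\xi}$ with $\overline{e^{i\xi}}=\sigma$. This Brownian motion has
\[
\varphi_\lambda=\kappa^{(C_\lambda-q^2/N)/2N}\sigma^{q^2}=\alpha^{q^2}\kappa^{b_\lambda}.
\]
Together with the analysis of equality in Appendix~\ref{app:eq}, this proves our main result.

\begin{theorem}\label{th:main}
For every process on $U(N)$, every $\lambda$ and every $t\geq0$,
\begin{equation}\label{eq:main}
\Phi_\lambda(t)\ge\alpha(t)^{q^2}\,\kappa(t)^{(C_\lambda-Nq^2)/2N}.
\end{equation}
In particular, $\kappa\ge\alpha^{2N^2/(N^2-1)}$. For all $\alpha,\kappa\in(0,1]$ obeying this constraint, a Brownian motion attains \eqref{eq:main} for all $\lambda$ at once.

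Suppose that the process is stationary and invariant, and that equality holds at one time $t>0$ for one neutral $\lambda$ with $\max_i|\lambda_i|\ge2$. Then, modulo its global phase, the process has the law of DBM run at speed $\gamma_1$.
\end{theorem}

For stationary processes the constraint reads $\gamma_1\le2\gamma_0N^2/(N^2-1)$. The first-order bound of Ref.~\cite{KRS} thus comes from a single representation in \eqref{eq:main}, the determinant.

\section{Applications}\label{sec:app}

\subsection{Relaxation of the spectral form factors}

Let $m=\min(n,N)$. Call a pair of integers $0\le j,k\le m-1$ \emph{admissible} if $j+k\ne N-1$, and put
\begin{equation}\label{eq:D}
\begin{gathered}
M_{jk}=N+n-1-j-k,\qquad h_j=\binom{n-1}{j}\binom{N+n-1-j}{n},\\
D_{jk}=(-1)^{j+k}h_jh_k\Big(1-\frac{n^2}{M_{jk}^2}\Big).
\end{gathered}
\end{equation}
Sums over $j,k$ run over admissible pairs. Weyl's character formula gives (Appendix~\ref{app:exp})
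\begin{equation}\label{eq:exp}
|\tr U^n|^2=m+\sum_{j,k}\operatorname{sgn}(D_{jk})\,\chi_{jk}(U).
\end{equation}
Here the $\chi_{jk}$ are distinct neutral irreducible characters, with dimensions $|D_{jk}|$ and Casimir invariants $2nM_{jk}$. The smallest admissible value of $M_{jk}$ is
\begin{equation}
M_*=\begin{cases}|N-n|+1,&2n\ne N+1,\\ n+1,&2n=N+1.\end{cases}
\end{equation}
In the first case it occurs only at $j=k=m-1$. In the second it occurs at $(n-1,n-2)$ and $(n-2,n-1)$, which have the same $D_{jk}$.

We allow the evolution to start from any $U_0\in U(N)$ and write $K_n(t;U_0)=\overline{|\tr(U(t)U_0)^n|^2}$. Then
\begin{equation}\label{eq:KU}
K_n(t;U_0)-m=\sum_{j,k}\operatorname{sgn}(D_{jk})\tr[R_{jk}(t)\rho_{jk}(U_0)] .
\end{equation}
By Schur orthogonality, the Haar mean of the square of this expression is $\sum_{j,k}\tr(R_{jk}^\dagger R_{jk})/|D_{jk}|$. By the inequality of arithmetic and geometric means, each term is at least $\Phi_{jk}^2$. By Theorem~\ref{th:main}, this is at least $\kappa^{2nM_{jk}/N}$. DBM gives equality in both steps. The pair $(0,0)$ has highest weight $(n,0,\dots,0,-n)$, so the uniqueness statement of Theorem~\ref{th:main} applies when $n\ge2$.

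For a stationary process, we define the late-time rate
\[
\Gamma_n(U_0)=-\limsup_{t\to\infty}t^{-1}\ln|K_n(t;U_0)-m| .
\]
Equation~\eqref{eq:KU} is now a finite sum of terms $t^pe^{-\psi t}$. If $e^{-\psi t}$ has a nonzero coefficient, the Laplace transform has a pole at $-\psi$, and hence $\Gamma_n(U_0)\le\re\psi$.

Choose a pair with $M_{jk}=M_*$. By Theorem~\ref{th:main}, the eigenvalues of its generator $H_{jk}$ have mean real part at most $nM_*\gamma_1/N$. So one of them, $\psi$, has $\re\psi\le nM_*\gamma_1/N$. The coefficient of $e^{-\psi t}$ is obtained from \eqref{eq:KU} by replacing each $R_{jk}$ by the spectral projector of $H_{jk}$ at $\psi$. Matrix elements of inequivalent irreducible representations are linearly independent, so this coefficient is a nonzero real-analytic function of $U_0$. It therefore vanishes only on a set of measure zero.

For an invariant process and $U_0=\one$, the same coefficient is the sum of $D_{jk}$ over a nonempty set of pairs. Appendix~\ref{app:exp} shows that no such sum vanishes if $N\ge(4n)^{2n}$. For arbitrary $N$, at least one exponential survives, because $K_n(0)=N^2\ne m$. Its rate is at most $nM_{00}\gamma_1/N$. Finally, in DBM the rates are exactly $nM_{jk}/N$, and the slowest exponential does not cancel at $U_0=\one$. We have proved the following.

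\begin{theorem}\label{th:sff}
\textup{(a)} For every process, every $n$ and every $t$,
\begin{equation}
\int_{U(N)}[K_n(t;U_0)-\min(n,N)]^2\,dU_0\ \ge\ \sum_{j,k}\kappa(t)^{2nM_{jk}/N}.
\end{equation}
DBM attains equality. If $n\ge2$, a stationary invariant process that attains equality at some $t>0$ is DBM, up to its speed and global phase.

\textup{(b)} For every stationary process and Haar-almost every $U_0$,
\begin{equation}\label{eq:rate}
\Gamma_n(U_0)\le\frac{nM_*}{N}\,\gamma_1 .
\end{equation}

\textup{(c)} For a stationary invariant process, \eqref{eq:rate} also holds at $U_0=\one$ if $N\ge(4n)^{2n}$. For every $N$, such a process obeys $\Gamma_n(\one)\le n(N+n-1)\gamma_1/N$.

DBM attains \eqref{eq:rate} at $U_0=\one$ and at almost every $U_0$.
\end{theorem}

For $1\le n\le N$ the bound \eqref{eq:rate} is symmetric under $n\to N+1-n$. At the Heisenberg time $n=N$ it equals $\gamma_1$, which is $N$ times smaller than $n\gamma_1$. For $n\ge2N$, on the other hand, the rate of DBM exceeds $n\gamma_1$, so that value is not a valid bound there.

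\subsection{Many-body form factors and frame potentials}

The signs in \eqref{eq:exp} are the reason for averaging over $U_0$ in Theorem~\ref{th:sff}(a). They are absent for the form factors of $n$ free fermions or bosons with one-particle evolution $U(t)$,
\[
K_n^{F}=\overline{|\tr\Lambda^nU|^2},\qquad K_n^{B}=\overline{|\tr\operatorname{Sym}^nU|^2}.
\]
The former are the mean squares of the secular coefficients \cite{Haake}.

By Pieri's rule, $|\tr\Lambda^nU|^2$ is the sum of the characters with $p$ entries $1$, $p$ entries $-1$ and all others zero, for $0\le p\le\min(n,N-n)$. Similarly, $|\tr\operatorname{Sym}^nU|^2$ is the sum of those with highest weights $(p,0,\dots,0,-p)$, for $0\le p\le n$. The Casimir invariants are $2p(N+1-p)$ and $2p(N-1+p)$, respectively.

All these characters are real. For an invariant process, each $\varphi_\lambda$ is then real, continuous and nonzero, and so equals $\Phi_\lambda$. Theorem~\ref{th:main} gives, for every invariant process and at all times,
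\begin{align}
K_n^F&\ge1+\sum_{p=1}^{\min(n,N-n)}\Big[\tbinom Np^2-\tbinom N{p-1}^2\Big]\Big(\frac{K_1-1}{N^2-1}\Big)^{p(N+1-p)/N}\qquad(n\le N),\\
K_n^B&\ge1+\sum_{p=1}^{n}\Big[\tbinom{N+p-1}p^2-\tbinom{N+p-2}{p-1}^2\Big]\Big(\frac{K_1-1}{N^2-1}\Big)^{p(N-1+p)/N}.
\end{align}
These bounds contain the single parameter $K_1$, and DBM attains them all.

The frame potentials $\overline{|\tr U^\dagger U'|^{2n}}$, with $U'$ an independent copy of $U$, are sums of $\tr(R_\lambda^\dagger R_\lambda)$ over neutral $\lambda$ with nonnegative multiplicities. Each term is at least $d_\lambda\kappa^{C_\lambda/N}$. Hence DBM minimizes every frame potential among all processes with a given $\kappa$, whether they are invariant or not.

\section{The scaling forms as chaos bounds}\label{sec:scal}

\subsection{A bound in terms of the scaling parameter}

Every polynomial $F$ in the matrix elements of $U$, without their complex conjugates, obeys
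\begin{equation}\label{eq:an}
\overline{F(U)}=F(a\one)
\end{equation}
in the scaling ensemble. This is the classical analyticity property of the Poisson kernel \cite{Hua,MPS}, and it follows by averaging over the global phase of $V$. It implies the scaling density of states, $\overline{\tr U^n}=Na^n$.

We call a process \emph{analytic} if \eqref{eq:an} holds at all times with some $a(t)>0$. Equivalently, $R_\lambda=a^q\one$ whenever $\lambda_N\ge0$. This form shows that the increment over $[s,t]$ obeys \eqref{eq:an} with parameter $a(t)/a(s)$.

Let $U(t)=u_L\cdots u_1$ be a product of increments of an analytic process, with parameters $a_l$. Put $y_l=a_l^n$ and $x=2n\ln(1/a)$. Averaging $\tr U^n(t)$ over all increments except $u_l$ gives $a^ny_l^{-1}\tr u_l^n$. After subtraction of the mean, these conditional averages are projections of $\tr U^n$ onto mutually orthogonal subspaces, as in Hoeffding's decomposition \cite{Hoeffding}. Bessel's inequality gives
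\begin{equation}\label{eq:bessel}
K_n-N^2a^{2n}=\var(\tr U^n)\ge e^{-x}\sum_ly_l^{-2}\var(\tr u_l^n).
\end{equation}

By \eqref{eq:an}, $Z=\tr u_l^n-Ny_l$ obeys $\overline Z=\overline{Z^2}=0$, so its real and imaginary parts have equal variance. Hence $\var(\tr u_l^n)=2\var W$, where $W=\sum_i(1-\cos n\theta_i)$ is a sum over the eigenphases of $u_l$. All terms of $W$ are nonnegative, so
\[
\overline{W^2}\ge\sum_i\overline{(1-\cos n\theta_i)^2}=N\big(\tfrac32-2y_l+\tfrac12y_l^2\big),\qquad \overline W=N(1-y_l).
\]
It follows that $\var(\tr u_l^n)\ge N(1-y_l)(3-y_l)-2N^2(1-y_l)^2$. As the mesh tends to zero, $y_l\to1$ uniformly and $\sum_l(1-y_l)\to x/2$. Equation~\eqref{eq:bessel} then yields $K_n-N^2a^{2n}\ge Nxe^{-x}$.

We now compare this with the scaling form. First let $0<x\le1$. We have $c_1=2na^n\sinh\ln(1/a)\ge xe^{-x/2}$ and $e^x-1\le x+(e-2)x^2$. Keeping only the term $p=1$ in \eqref{eq:sc}, we find
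\[
K_n^{\rm sc}-N^2a^{2n}\le e^{-x}\big[N(e^x-1)-(N-1)x^2\big]\le e^{-x}\big[Nx-\big((3-e)N-1\big)x^2\big].
\]
This is less than $Nxe^{-x}$ when $N\ge4$. Next let $x>1$ and $e^{-x}\ge n/N$. Then \eqref{eq:sc2} gives $K_n^{\rm sc}-N^2a^{2n}\le n<Nxe^{-x}$. We obtain the following statement.

\begin{theorem}\label{th:scal}
Every analytic process obeys, for all $N$, $n$ and $t$,
\begin{equation}\label{eq:ext}
K_n(t)\ge N^2a^{2n}+2nNa^{2n}\ln(1/a),\qquad a=a(t).
\end{equation}
If $N\ge4$ and $\min(e^{-1},n/N)\le a^{2n}<1$, the right side is strictly larger than $K_n^{\rm sc}(a)$.
\end{theorem}

A process distributed as the scaling ensemble at all times would be analytic, with continuous $a(t)$. For $N\ge4$, Theorem~\ref{th:scal} excludes such a process unless $a\equiv1$. Thus no evolution with independent increments generates the scaling flow exactly.

\subsection{Exact solution of the Cauchy process}

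The Cauchy process \cite{KRS} is the limit $dt\to0$ of products of independent matrices from the scaling ensemble with parameter $\sqrt{1-dt}$. It shows both that \eqref{eq:ext} is optimal and that the comparison with $K_n^{\rm sc}$ needs a restriction. The following results are derived in Appendix~\ref{app:cauchy}.

\begin{theorem}\label{th:cauchy}
The Cauchy process is stationary, invariant and analytic, with $a=e^{-t/2}$. For all $N$, $n$ and $t$,
\begin{equation}\label{eq:cauchy}
K_n(t)=\min(n,N)+\sum_{j,k}D_{jk}\exp\Big(-\frac{nM_{jk}}{M_{jk}+n}\,t\Big).
\end{equation}
At fixed $n$ and $t$, it attains \eqref{eq:ext} up to $O(1)$ as $N\to\infty$. At fixed $n$ and $N$, and for all sufficiently large $t$, the difference $K_n(t)-K_n^{\rm sc}(a)$ is positive if $n\le N/2$ and negative if $n>N/2$.
\end{theorem}

For example, $N=n=2$ gives $K_2=2+5e^{-6t/5}-3e^{-2t/3}$, whereas $K_2^{\rm sc}=2-4e^{-t}+O(e^{-2t})$.

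\section{Conclusions and Outlook}\label{sec:concl}

Among processes with independent increments and given first-order decay, Brownian motion decays fastest in every representation of $U(N)$. This gives optimal bounds for the relaxation of the SFFs from typical initial conditions, for frame potentials and, in invariant processes, for free-particle form factors. For analytic processes with $N\ge4$, the scaling forms are strict lower bounds in an initial time window, but they are not lower bounds at all orders and times.

Three questions are not settled here. We do not know whether the condition $N\ge(4n)^{2n}$ in Theorem~\ref{th:sff}(c) can be dropped. We do not know whether analytic processes obey $K_n\ge K_n^{\rm sc}$ at all times when $n\le N/2$. Finally, our results do not decide the comparison of unfolded spectra made numerically in Ref.~\cite{KRS}.

\appendix

\section{The case of equality}\label{app:eq}

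For a stationary invariant process, write $\varphi_\nu=e^{-t\psi_\nu}$. Let $\delta(u)$ be the right side of \eqref{eq:char} minus the left side, for the neutral $\lambda$ in question. Equality in \eqref{eq:main} means $\re\psi_\lambda=\gamma_1C_\lambda/2N$. Equivalently, $\overline{\delta(U(s))}=o(s)$ as $s\to0$.

Let $\Delta=\max_{i,j}|z_i-z_j|$. We first show that $\delta\ge c\Delta^4$ for some $c=c(N,\lambda)>0$. Since $g\ge0$, we have $\delta\ge g(\lambda)/d_\lambda$. Since $g$ is even and symmetric, we may assume $\lambda_1\ge2$. Use transfers \eqref{eq:transfer} from the first entry to negative entries until it equals $2$, and then equalize the other entries. This ends at a permutation of $w=(2,-1,-1,0,\dots,0)$ if $N\ge3$, and at $w=(2,-2)$ if $N=2$. Thus $g(\lambda)\geq g(w)$.

Now take $r=e_1-e_2$ in \eqref{eq:conv}, with $v=e_1-e_3$ or $v=r$, respectively. As $g$ vanishes at $0$ and at all $e_i-e_j$, we find
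\[
g(w)=\tfrac12\langle|z_1-z_2|^2|z_1-z_3|^2\rangle\qquad\text{or}\qquad g(w)=\tfrac12\langle|z_1-z_2|^4\rangle .
\]
If two eigenvalues are a distance $\Delta$ apart, any third one is at least $\Delta/2$ away from one of them. This proves $\delta\ge c\Delta^4$.

For $u=U(s)$ we therefore have $\overline{\Delta^4}=o(s)$. Also $\Delta^2\le N^2-|\tr u|^2$, so $\overline{\Delta^2}=O(s)$. The Cauchy--Schwarz inequality gives $\overline{\Delta^3}=o(s)$.

For any neutral $w$, neither $B(w)$ nor $\langle e^{iw\cdot\theta}\rangle$ depends on the global phase of $u$. We may thus take $|\theta_i|\le\pi\Delta/2$. Since $\langle w\cdot\theta\rangle=0$, Taylor expansion gives
\[
1-\langle e^{iw\cdot\theta}\rangle=\tfrac12\langle(w\cdot\theta)^2\rangle+O(\Delta^3)=B(w)+O(\Delta^3).
\]
Average this over the weights of any neutral $\nu$ and over the ensemble, divide by $s$, and let $s\to0$. The result is $\psi_\nu=\gamma_1C_\nu/2N$. The neutral $\nu$ are all the irreducible representations of $U(N)/U(1)$. By the Peter--Weyl theorem, the increments agree in law with those of DBM on this quotient.

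\section{Character expansion of the form factor}\label{app:exp}

\subsection{Derivation}

Let $A(l)=\det(z_i^{l_j})$ and $l^0=(N-1,\dots,0)$. Weyl's formula is $\chi_\lambda=A(\lambda+l^0)/A(l^0)$. As in the classical proof of the Murnaghan--Nakayama rule,
\[
|\tr U^n|^2A(l^0)=\sum_{i,i'}A(l^0+ne_i-ne_{i'}).
\]
The terms $i=i'$ contribute $NA(l^0)$. Each other term replaces two distinct entries $\xi,\eta$ of $l^0$ by $\xi+n$ and $\eta-n$. If $\xi+n=\eta$, this is an exchange and contributes $-A(l^0)$. There are $\max(N-n,0)$ such terms, which gives the constant $m$ in \eqref{eq:exp}.

Otherwise the determinant is nonzero exactly when $\xi+n\ge N$ and $\eta-n<0$. This means $\xi=N-1-j$ and $\eta=k$ with $(j,k)$ admissible, and then $M\equiv M_{jk}=\xi-\eta+n$. Different pairs give different sets of exponents. They therefore give distinct neutral characters, each with a sign.

The Casimir invariant is the change in $\sum_i[l_i-(N-1)/2]^2$, which is $2n(\xi-\eta)+2n^2=2nM$. The signed dimension is the ratio of the Vandermonde determinants of the new and old exponents,
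\[
\prod_{p\ne\xi}\frac{\xi+n-p}{\xi-p}\ \prod_{p\ne\eta}\frac{\eta-n-p}{\eta-p}\times\frac{(M-n)(M+n)}{M^2},
\]
where $p$ runs through $0,\dots,N-1$. The last factor corrects the contribution of the pair $\xi,\eta$. The two products equal $(-1)^jh_j$ and $(-1)^kh_k$, which gives $D_{jk}$. As a check, $n=2$ reproduces the DBM result in Eq.~(33) of Ref.~\cite{KRS2}.

\subsection{Absence of cancellations}

Fix $n$ and a nonempty set $S\subset\{0,\dots,n-1\}^2$, and regard $P(N)=(n!)^2\sum_SD_{jk}$ as a function of $N$. We have
\[
n!\,h_j=\binom{n-1}{j}\prod_{p=-j}^{n-1-j}(N+p),
\]
and both $h_j$ and $h_k$ contain the factor $M_{jk}$. Hence $(n!)^2D_{jk}$ is $\pm\binom{n-1}j\binom{n-1}k$ times a product of $2n$ factors $N+p$ with integers $|p|\le2n-1$. So $P$ is a polynomial with integer coefficients of modulus at most $4^{n-1}(2n)^{2n}<(4n)^{2n}$.

To see that $P$ is not the zero polynomial, evaluate it at $N=1/2$. There $h_j$ has sign $(-1)^j$ and $0<|M_{jk}|<n$, so every $D_{jk}$ is negative. A nonzero integer root of $P$ divides its lowest nonzero coefficient. Therefore $P(N)\ne0$ for all integers $N\ge(4n)^{2n}$.

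\section{Calculations for the Cauchy process}\label{app:cauchy}

\subsection{Decay rates}

One step has eigenvalues $z_i=(\beta+\mu_i)/(1+\beta\mu_i)$, where $\beta=\sqrt{1-dt}$ and the $\mu_i$ are CUE eigenvalues in random order. Each $\mu_i$ is uniform on the circle, so $\overline{z_i^p}=\beta^{|p|}$.

The mean of $|1-z_i|=(1-\beta)|1-\mu_i|/|1+\beta\mu_i|$ is $O(dt\,|\ln dt|)$. The joint density of two CUE eigenphases is bounded, so $\overline{|1-z_i||1-z_j|}=o(dt)$ for $i\ne j$. Expanding the product in the quantities $1-z_i^{w_i}$, we get
\[
1-\overline{\textstyle\prod_iz_i^{w_i}}=\tfrac12\,dt\sum_i|w_i|+o(dt).
\]
By the Peter--Weyl theorem, the products of steps converge in law to a stationary invariant process with $\varphi_\lambda=e^{-t\psi_\lambda}$, where
\begin{equation}\label{eq:l1}
\psi_\lambda=\frac1{2d_\lambda}\sum_{w}\sum_i|w_i| .
\end{equation}
The outer sum runs over the weights with multiplicity. If $\lambda_N\ge0$, all $w_i$ are nonnegative and $\psi_\lambda=q/2$. The process is thus analytic, with $a=e^{-t/2}$.

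For neutral $\lambda$, Eq.~\eqref{eq:l1} is $N$ times the mean of $\max(w_1,0)$. With $l=\lambda+l^0$, the generating function of $w_1$ is the confluent form of Weyl's formula (see, e.g., Ref.~\cite{GP}),
\[
\frac{\chi_\lambda(z,1,\dots,1)}{d_\lambda}=\frac{(N-1)!}{(z-1)^{N-1}}\sum_i\frac{z^{l_i}}{\prod_{i'\ne i}(l_i-l_{i'})}.
\]
For $|z|>1$ we have $z^\ell/(z-1)^{N-1}=\sum_{p\le\ell-N+1}\binom{\ell-1-p}{N-2}z^p$. Summing $p$ times the coefficient of $z^p$ over $p\ge1$ gives $\binom\ell N$ if $\ell\ge N$, and zero otherwise.

For $\chi_{jk}$, only the exponent $\ell=\xi+n$ contributes. Its denominator is
\[
\frac{\ell-\eta+n}{(\ell-\xi)(\ell-\eta)}\prod_{p=0}^{N-1}(\ell-p)=\frac{M+n}{nM}\,N!\binom\ell N .
\]
Hence $\psi_{jk}=nM/(M+n)$, and \eqref{eq:cauchy} follows from \eqref{eq:exp}. For $n=1$ this recovers the rate $N/(N+1)$ found in Ref.~\cite{KRS}.

\subsection{Large dimension}

Fix $n$ and $t$, let $N\ge2n$, and write $\psi_{jk}=n-s_{jk}$ with $s_{jk}=n^2/(M_{jk}+n)$. From $K_n(0)=N^2$ we have $\sum D_{jk}=N^2-n$. Applying \eqref{eq:l1} linearly to $|\tr U^n|^2=N+\sum_{i\ne j}z_i^nz_j^{-n}$ gives $K_n'(0)=-nN(N-1)$, so that $\sum D_{jk}s_{jk}=nN-n^2$. Thus
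\[
K_n=n+e^{-nt}\Big[N^2-n+t(nN-n^2)+\sum_{j,k}(-1)^{j+k}\tbinom{n-1}j\tbinom{n-1}kG(j,k)\Big],
\]
where
\[
G(j,k)=\tbinom{N+n-1-j}n\tbinom{N+n-1-k}n\big(1-n^2/M_{jk}^2\big)\big(e^{ts_{jk}}-1-ts_{jk}\big).
\]
The function $G$ is analytic and $O(N^{2n-2})$ for complex $|j|,|k|\le N/4$. The sum is, up to sign, a finite difference of order $n-1$ in each variable. It is therefore bounded by the maximum modulus of $\partial_j^{n-1}\partial_k^{n-1}G$ on $[0,n-1]^2$, which is $O(1)$ by Cauchy's estimate. So $K_n=(N^2+nNt)e^{-nt}+O(1)$, in agreement with the right side of \eqref{eq:ext}.

\subsection{Late times}

Fix $n$ and $N$. The rate $nM/(M+n)$ increases with $M$, so that
\[
K_n-m\sim D_*\,a^{2nM_*/(M_*+n)}\qquad(a\to0),
\]
where $D_*$ is the sum of the $D_{jk}$ with $M_{jk}=M_*$. If $2n\ne N+1$, then $D_*=h_{m-1}^2(1-n^2/M_*^2)$. This is positive for $2n\le N$ and negative for $2n>N+1$. If $2n=N+1$, both contributing pairs have odd $j+k$ and $M_*>n$, so $D_*<0$.

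It remains to show that the scaling form approaches $m$ faster. For $n\le N$, Cauchy's estimate on $|v|=1/(2a)$ gives $|c_p|\le(3/a)^n(2a)^p$, which we insert into \eqref{eq:sc2}. For $n>N$, the estimate on $|v|=a$ gives $c_p=O(a^{n-p})$, which we insert into \eqref{eq:sc}. In both cases,
\[
K_n^{\rm sc}-m=O\big(a^{2\min(n,|N-n|+1)}\big)=O\big(a^{2\min(n,M_*)}\big).
\]
Since $nM_*/(M_*+n)<\min(n,M_*)$, the difference $K_n-K_n^{\rm sc}$ eventually has the sign of $D_*$. This completes the proof of Theorem~\ref{th:cauchy}.

\end{document}
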